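\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathsf{SO(3)}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\diag}{\mathop{\mathrm{diag}}}
\newcommand{\im}{\mathop{\mathrm{im}}}
\newtheorem{prop}{Proposition}

\title{\LARGE \bf Global Fixed-Time Tracking by Sampled Feedback for Any Number of Quadrotors Carrying a Nondegenerate Rigid Payload on Multi-Link Cables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies any number of quadrotors, including one or two, that carry a rigid payload on cables made of rigid links. An explicit nondegeneracy condition on the attachment points and the inertia is shown to be necessary and sufficient for steering the complete model between any two states in any prescribed time. Under this condition, a sampled full-state feedback stabilizes any smooth, bounded, uniformly taut motion and reaches it exactly after one sampling period from every initial state. These results use known parameters and inputs without an upper bound, and links may be compressed during large transients. If the condition fails, no input gives even exponential convergence to a hanging equilibrium from a generic state. If it holds, such an equilibrium is also globally stabilized in finite time under any input limits that exceed the hovering values. We also determine exactly when the linearization is controllable.
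\end{abstract}

\section{INTRODUCTION}

Cables let aerial vehicles lift bulky objects and set them down where landing is impossible. They also make the system highly underactuated, since the payload is moved only through links that have no actuators of their own.

Many geometric controllers for a rigid payload represent each cable by one massless link~\cite{Lee14,WuSre14}. Studies with two vehicles, such as~\cite{GooCol21,Gab23}, consider a rod or a beam and leave aside its rotation about the line through the attachment points. A cable made of several heavy links is treated in~\cite{GooLeeLee} for a point mass.

The closest work is that of Goodarzi and Lee~\cite{GooLee15}, who combine multi-link cables with a rigid payload. Their main result, Proposition~3 there, is the local exponential stability of a hanging equilibrium. It rests on gains that stabilize the linearized model, whose controllability is assumed. The journal version~\cite{GooLee16} adds integral action and keeps this assumption. Kotaru, Wu, and Sreenath~\cite{Kot18}, extending~\cite{SreKum13}, show that the model is differentially flat for three or more quadrotors. Their parameterization requires nonzero tensions, and their tracking controller is a local one for a single quadrotor with a point mass.

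The first contribution of this paper is a global result for the model of~\cite{GooLee15} under a condition that is both necessary and sufficient. The condition, called nondegeneracy, holds unless the attachment points and the mass center lie on one line, and it holds for a generic inertia even then, provided that some attachment point is off the mass center. Under it, any state can be steered to any other in arbitrarily short time with positive thrusts. The links can be kept in tension throughout whenever the two end states permit positive tension. A sampled feedback then tracks any smooth, bounded, uniformly taut motion exactly after a prescribed time, from every initial state, with Lyapunov stability and robustness to small errors. In particular, one quadrotor with one cable can regulate all six degrees of freedom of a generic payload.

The second contribution concerns restrictions on the controller. For a nondegenerate payload, global stabilization of a hanging equilibrium in finite time remains possible with any positive margin of thrust and moment. The controllability assumed in~\cite{GooLee15} holds exactly when the attachment points and the mass center are not collinear. In the collinear case no controller gives exponential stability in the usual sense, although a continuous periodic feedback gives local finite-time stability if the payload is nondegenerate.

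Several tools are borrowed. The recursion along a cable is that of~\cite{Kot18}. The inertia condition in the collinear case is the one found by Crouch~\cite{Cro84} for a spacecraft with two torques. Indefinite quadratic forms as a test of controllability appear in~\cite{BulLew05}. Regular zeros of the Hessian and the use of recurrence are presented in~\cite{AgrSac04}, and sampling as a route from controllability to feedback is classical~\cite{Cla97}. What is added here is that the relevant form is indefinite for every nondegenerate suspension, along every motion, and that the resulting controllability passes through the links even from states where flatness breaks down.

The global controller is centralized and uses the model parameters. It is specified through a boundary value problem, which we prove solvable but do not solve in closed form. As in~\cite{GooLee15}, links can bear compression and collisions are ignored.

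Section II describes the model. Section III treats the payload alone, and Section IV treats the complete system. Section V evaluates the conditions for several configurations. All proofs are in the Appendix.

\section{PROBLEM FORMULATION}

We use the notation of~\cite{GooLee15}, with $e_3$ pointing downward and $\hat xy=x\times y$. The payload has mass $m_0$, inertia $J_0$, position $x_0\in\R^3$, and attitude $R_0\in\SO$. There are $n\geq1$ quadrotors, with masses $m_i$, inertias $J_i$, and attitudes $R_i$. Angular velocities are defined by $\dot R_i=R_i\hat\Omega_i$ for $0\le i\le n$.

Cable $i$ is attached at the point $\rho_i$ of the payload frame and has $n_i\geq1$ links. Link $j$ has length $l_{ij}$ and direction $q_{ij}\in\Sph^2$, oriented toward the payload, and its mass $m_{ij}$ is located at
\begin{align}
x_{ij}=x_0+R_0\rho_i-\sum_{k=j+1}^{n_i}l_{ik}q_{ik}.
\end{align}
For $j=0$ this is the position of the quadrotor, and we set $m_{i0}=m_i$. Masses and lengths are positive, and inertias are positive definite. The total mass is $M_T$.

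\subsection{Lagrangian}

The model is defined by the Lagrangian
\begin{align}
\mathcal L={}&\tfrac12m_0\|\dot x_0\|^2+m_0ge_3\cdot x_0+\tfrac12\sum_{i=0}^n\Omega_i\cdot J_i\Omega_i\nonumber\\
&+\sum_{i=1}^n\sum_{j=0}^{n_i}m_{ij}\big(\tfrac12\|\dot x_{ij}\|^2+ge_3\cdot x_{ij}\big),
\end{align}
with a force $-f_iR_ie_3$ and a body-frame moment $M_i$ acting on quadrotor $i$. The input is $u=(f_i,M_i)_{i=1}^n$, and the state is
\[
z=(x_0,\dot x_0,R_0,\Omega_0,q_{ij},\dot q_{ij},R_i,\Omega_i)\in\Z .
\]
Distances on the manifold $\Z$ are measured by the Euclidean norm of these components. A \emph{motion} is a trajectory together with its input.

\subsection{Equations of Motion}

The last mass of each cable is fixed in the payload frame, so we merge it with the payload. Define
\begin{gather}
m=m_0+\sum_im_{in_i},\qquad \rho_c=\frac1m\sum_im_{in_i}\rho_i,\nonumber\\
x=x_0+R_0\rho_c,\qquad r_i=\rho_i-\rho_c,\nonumber\\
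J=J_0-m_0\hat\rho_c^2-\sum_im_{in_i}\hat r_i^2 .\label{eq:J}
\end{gather}

\begin{prop}\label{p:model}
Let $F_{i0}=-f_iR_ie_3$, and let $F_{ij}=-\tau_{ij}q_{ij}$ for $j\ge1$, where $\tau_{ij}$ is the tension of the link. The equations of motion are
\begin{gather}
m(\ddot x-ge_3)=\sum_iF_{in_i},\label{eq:x}\\
J\dot\Omega_0+\Omega_0\times J\Omega_0=\sum_ir_i\times R_0^TF_{in_i},\label{eq:Om}\\
m_{ij}(\ddot x_{ij}-ge_3)=F_{ij}-F_{i,j+1},\quad 0\le j<n_i,\label{eq:link}\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i=M_i,\quad 1\le i\le n .\label{eq:quad}
\end{gather}
They form an analytic control-affine system on $\Z$, and each $\tau_{ij}$ is analytic in $z$ and affine in $u$. On a finite interval, solutions exist for every integrable input and are Lipschitz in $(z(0),u)$ on bounded subsets of $\Z\times L^1$.

Reversing time, or adding an affine function of $t$ to $x_0$, maps motions to motions with the same inputs and tensions at corresponding times. Subtracting $\frac12gt^2e_3$ from $x_0$ gives the model with $g=0$.
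\end{prop}
\begin{proof}
See Appendix~\ref{a:model}.
\end{proof}

An input is \emph{admissible} if it is piecewise smooth and all $f_i>0$. A motion with admissible input is \emph{taut} if all $\tau_{ij}>0$. A state is \emph{taut} if some input value with all $f_i>0$ makes every tension positive at that state.

\section{CONTROL SYSTEM DESIGN FOR THE PAYLOAD MODEL}

\subsection{Control Problem Formulation}

Choose load shares $\mu_i>0$ with $\sum_i\mu_i=1$, and an attitude $R_{0_d}$ such that
\begin{align}
\Big(R_{0_d}\sum_i\mu_ir_i\Big)\times e_3=0 .\label{eq:balance}
\end{align}
Such an attitude exists for all shares. A \emph{hanging equilibrium} $(z^*,u^*)$ is the rest state with any position $x_{0_d}$, with $R_0=R_{0_d}$, $q_{ij}=e_3$, $R_i=I$, and with
\begin{align}
f_i^*=\Big(\mu_im+\sum_{j=0}^{n_i-1}m_{ij}\Big)g,\qquad M_i^*=0 .\label{eq:fstar}
\end{align}
It is taut. The equilibrium of~\cite{GooLee15} is the case $R_{0_d}=I$, $\mu_im=m_{in_i}+m_0/n$, for which \eqref{eq:balance} reads $\sum_i\rho_i\times e_3=0$.

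More generally, a \emph{desired motion} is a smooth motion $(z_d,u_d)$ on $[0,\infty)$ with the following properties. Its velocities are bounded, $u_d$ and each of its derivatives are bounded, and its thrusts and tensions have a positive lower bound. Our goal is to make it stable and to reach it at a prescribed time $T$ from every state.

Let
\[
d=\dim\mathrm{span}\{\rho_1,\dots,\rho_n\}.
\]
The $r_i$ have the same span as the $\rho_i$, because $\sum_im_{in_i}r_i=m_0\rho_c$. If $d=1$, let $a$ be a unit vector in this span, and let $\kappa_1,\kappa_2$ be the eigenvalues of the quadratic form $\Pi\cdot J^{-1}\Pi$ restricted to the plane $a^\perp$. We call the payload \emph{nondegenerate} if
\begin{align}
d\ge2,\qquad\text{or}\qquad d=1\ \text{ and }\ \kappa_1\neq\kappa_2 .\label{eq:C}
\end{align}
The excluded cases have the geometry of classical tops. The case $d=0$ is that of Euler, and $\kappa_1=\kappa_2$ is that of Hess, which includes the symmetric top of Lagrange.

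\subsection{Payload Model}

We first regard the cable forces $\phi_i=R_0^TF_{in_i}\in\R^3$ as free inputs. In terms of the momentum $p=(\Pi,P)=(J\Omega_0,mR_0^T\dot x)$, equations \eqref{eq:x} and \eqref{eq:Om} become
\begin{gather}
\dot p=B(p)+\Gamma+\G\phi,\label{eq:p}\\
B(p)=(\Pi\times J^{-1}\Pi,\;P\times J^{-1}\Pi),\nonumber\\
\Gamma=(0,\,mgR_0^Te_3),\qquad \G\phi=\sum_i(r_i\times\phi_i,\;\phi_i).\nonumber
\end{gather}
Let $W=\im\G\subset\R^6$ be the space of available wrenches. It is a proper subspace when the attachment points are collinear, and hence whenever $n\le2$. The gyroscopic term supplies the missing directions.

\begin{prop}\label{p:form}
Suppose that the payload is nondegenerate. For every nonzero $\zeta\in W^\perp$, the form $\zeta\cdot B(p)$ takes both signs on $W$.
\end{prop}
\begin{proof}
See Appendix~\ref{a:form}.
\end{proof}

\subsection{Steering the Payload}

The forces will later be differentiated twice for every link. We therefore construct them within a smooth finite-dimensional family, so that all of their derivatives are under control.

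\begin{prop}\label{p:payload}
Suppose that the payload is nondegenerate, and let $T>0$.

(i) Let $\gamma^0_y$ and $\gamma^1_y$ be motions of the payload model on $[0,T]$ that are smooth in $t$ and in a finite-dimensional parameter $y$, with $\gamma^0_0=\gamma^1_0=\bar\gamma$. There is a family of motions $\gamma_{v,y}$, with $v$ finite-dimensional, that is smooth in $(t,v,y)$ for small $(v,y)$ and has $\gamma_{0,0}=\bar\gamma$. There is also a continuous map $v(y)=O(\|y\|^{1/2})$ such that $\gamma_{v(y),y}$ coincides with $\gamma^0_y$ near $t=0$ and with $\gamma^1_y$ near $t=T$. This also holds for $g=0$.

(ii) If $d\ge2$ and $\bar\gamma$ comes from a hanging equilibrium, then $v(y)$ can be chosen smooth.

(iii) Any state of the payload model can be steered to any other in time $T$ by piecewise smooth forces.
\end{prop}
\begin{proof}
See Appendix~\ref{a:payload}.
\end{proof}

\section{CONTROL SYSTEM DESIGN FOR THE FULL DYNAMIC MODEL}

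\subsection{Steering the Complete System}

A smooth payload motion determines $x_{in_i}$ and $F_{in_i}$. As in~\cite{Kot18}, we move up each cable by setting, for $j=n_i,\dots,1$,
\begin{gather}
q_{ij}=-\frac{F_{ij}}{\|F_{ij}\|},\qquad x_{i,j-1}=x_{ij}-l_{ij}q_{ij},\nonumber\\
F_{i,j-1}=F_{ij}+m_{i,j-1}(\ddot x_{i,j-1}-ge_3).\label{eq:rec}
\end{gather}
This requires nonvanishing forces, and by itself it does not match a given initial state of the links. The next result removes both difficulties.

\begin{prop}\label{p:steer}
Suppose that the payload is nondegenerate, and let $T>0$.

(i) Let $(\bar z,\bar u)$ be a smooth taut motion on $[0,T]$. If $e=\|z^0-\bar z(0)\|+\|z^1-\bar z(T)\|$ is small enough, there is a smooth taut motion from $z^0$ to $z^1$ on $[0,T]$ whose input is continuous in $(t,z^0,z^1)$ and satisfies $\|u-\bar u\|_\infty=O(\sqrt e)$. At a hanging equilibrium with $d\geq2$, the input can be chosen smooth in $(t,z^0,z^1)$.

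(ii) Any $z^0\in\Z$ can be steered to any $z^1\in\Z$ in time $T$ by an admissible input. These inputs can be chosen uniformly bounded when $(z^0,z^1)$ ranges over a compact set.

(iii) If $z^0$ and $z^1$ are taut, they are joined in time $T$ by a taut motion.
\end{prop}
\begin{proof}
See Appendix~\ref{a:steer}.
\end{proof}

\subsection{Global Tracking Controller}

Since $\Z$ is a vector bundle over a compact manifold, it admits no globally stabilizing continuous time-invariant feedback~\cite{BhaBer00}. We use a sampled feedback. Let $t_k=kT$. Denote by $\mathcal U_k(z)$ the set of admissible inputs on $[t_k,t_{k+1}]$ that steer $z$ to $z_d(t_{k+1})$, and set
\[
V_k(z)=\inf\{\|u-u_d\|_\infty : u\in\mathcal U_k(z)\}.
\]
At time $t_k$ the controller reads a measurement $\tilde z_k\in\Z$ of the state. Until $t_{k+1}$ it applies any $u\in\mathcal U_k(\tilde z_k)$ such that
\begin{align}
\|u-u_d\|_\infty\le V_k(\tilde z_k)+\|\tilde z_k-z_d(t_k)\| .\label{eq:ctrl}
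\end{align}
The following is the main result. We write $e(t)=\|z(t)-z_d(t)\|$.

\begin{prop}\label{p:main}
Consider \eqref{eq:x}--\eqref{eq:quad} with any numbers of quadrotors and links. If the payload is nondegenerate, then for every desired motion and every $T>0$ the controller \eqref{eq:ctrl} is defined on all of $\Z$. Moreover, there is a nondecreasing function $\alpha:[0,\infty)\to[0,\infty)$, with $\alpha(r)\to0$ as $r\to0$, that has the following properties.

(i) With exact measurements and for every initial state, $z(t)=z_d(t)$ for all $t\ge T$, and
\[
e(t)+\|u(t)-u_d(t)\|\le\alpha(e(0))\quad\text{for all }t\geq0 .
\]
The motion is taut if $e(0)$ is small enough.

(ii) For each $r>0$ there are $\nu_r,C_r>0$ as follows. Suppose that $e(0)\le r$, and that the measurement errors and an additive disturbance of $\dot z$, tangent to $\Z$, are bounded by $\nu\le\nu_r$. Then $e(t)\le C_r\nu+\alpha(C_r\nu)$ for all $t\ge T$.

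(iii) For a hanging equilibrium, $\alpha(r)=O(\sqrt r)$ as $r\to0$, and $\alpha(r)=O(r)$ if $d\ge2$.

Conversely, if the payload is degenerate, there is an open dense set of initial states from which no locally integrable input gives exponential or finite-time convergence to a hanging equilibrium.
\end{prop}
\begin{proof}
See Appendix~\ref{a:main}.
\end{proof}

For $d\ge2$, parts (i) and (iii) include local exponential stability at every rate. The converse shows that \eqref{eq:C} is also necessary for Proposition~\ref{p:steer}(ii). It does not address convergence slower than exponential in the case of Hess.

\subsection{Bounded Inputs}

A time bound that is independent of the initial state needs unbounded inputs. Global stabilization does not. Consider the limits
\begin{align}
0\le f_i\le\bar f_i,\qquad \|M_i\|\le\bar M,\label{eq:U}
\end{align}
where $\bar M>0$ may be arbitrarily small.

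\begin{prop}\label{p:bounded}
Suppose that the payload is nondegenerate.

(i) If a hanging equilibrium has $f_i^*<\bar f_i$ for all $i$, then any state can be steered to any other in finite time under \eqref{eq:U}. A sampled feedback with state-dependent sampling intervals respects \eqref{eq:U}, makes $z^*$ Lyapunov stable, and reaches it in finite time from every state.

(ii) Suppose that $\bar f_i>g\sum_{j=0}^{n_i-1}m_{ij}$ for all $i$. Then any state can be steered to any other under \eqref{eq:U} if and only if $\sum_i\bar f_i>M_Tg$.
\end{prop}
\begin{proof}
See Appendix~\ref{a:bounded}.
\end{proof}

\subsection{Continuous Feedback}

The last result describes what continuous feedback can achieve locally, and it settles the hypothesis of~\cite{GooLee15}. The \emph{simplified model} of that paper is \eqref{eq:x}--\eqref{eq:link} with the forces $F_{i0}$ as inputs.

\begin{prop}\label{p:cont}
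Consider any hanging equilibrium.

(i) For both the simplified and the full model, the linearization is controllable if and only if $d\ge2$. In that case a smooth time-invariant feedback gives local exponential stability at any prescribed rate.

(ii) If $d\le1$, no continuous time-invariant state feedback makes $z^*$ asymptotically stable. No choice of inputs gives $\|z(t)-z^*\|\le C\exp(-ct)\|z(0)-z^*\|$ with fixed $C,c>0$ for all nearby initial states. The order $\sqrt r$ in Proposition~\ref{p:main}(iii) cannot be improved by any controller that reaches $z^*$ at time $T$.

(iii) If the payload is nondegenerate, then for every $T>0$ a continuous $T$-periodic state feedback makes $z^*$ locally asymptotically stable and brings all nearby states to $z^*$ within time $T$.
\end{prop}
\begin{proof}
See Appendix~\ref{a:cont}.
\end{proof}

\section{NUMERICAL EXAMPLE}

We evaluate the conditions for the parameters of~\cite{GooLee15}. No simulation is involved. Each quadrotor has mass $0.755\,\mathrm{kg}$, and each cable has five links of $0.01\,\mathrm{kg}$. The payload is a $0.6\times0.8\times0.2\,\mathrm m$ box of $0.5\,\mathrm{kg}$, taken to be uniform, so $J_0=\frac1{24}\diag[0.68,\,0.40,\,1.00]\,\mathrm{kg\,m^2}$. We use $g=9.81\,\mathrm{m/s^2}$.

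\subsection{Four or Two Quadrotors}

With cables at the four upper corners $[\pm0.3,\pm0.4,-0.1]^T\,\mathrm m$ we have $d=3$. The threshold of Proposition~\ref{p:bounded}(ii) is $M_Tg\approx36.5\,\mathrm N$.

With cables at two opposite upper corners we have $d=2$ and $M_Tg\approx20.7\,\mathrm N$. These cables exert no moment about the line joining the corners. The linearization is nevertheless controllable, because the mass center lies off that line.

\subsection{A Single Quadrotor}

With one cable at $\rho_1=[0,0,-0.1]^T\,\mathrm m$, the system has 19 degrees of freedom and four inputs. Here $d=1$ and $a=e_3$, and \eqref{eq:J} gives
\[
J\approx\diag[2.843,\;1.676,\;4.167]\times10^{-2}\,\mathrm{kg\,m^2}.
\]
Thus $\kappa_1\approx35.2$ and $\kappa_2\approx59.6$ in SI units, and the payload is nondegenerate. The full state, including the yaw of the box, can be stabilized globally under any thrust limit above $M_Tg\approx12.8\,\mathrm N$. No continuous time-invariant feedback does so, even locally. If the top face were square, the spin about $a$ would be conserved and stabilization would be impossible.

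\appendix

\subsection{Proof for Proposition \ref{p:model}}\label{a:model}

By the parallel axis theorem, the payload and the masses $m_{in_i}$ form one rigid body with mass $m$, mass center $x$, and inertia $J$. The other point masses are tied to it by the independent constraints $\|x_{ij}-x_{i,j-1}\|=l_{ij}$. The Lagrange--d'Alembert principle with multipliers $\tau_{ij}$ gives \eqref{eq:x}--\eqref{eq:quad}.

The kinetic energy $K$ is analytic and positive definite in the velocities. The accelerations are therefore analytic in $z$ and affine in $u$. Reading \eqref{eq:link} for $j=0,1,\dots$ shows the same for the tensions.

The mass matrix does not depend on $x_0$, and the other configuration variables range over a compact set. The power balance thus gives $|\dot K|\le C(1+\|u\|)\sqrt K$. Hence data that are bounded in $\Z\times L^1$ give trajectories in a fixed compact set, and Gronwall's inequality gives the Lipschitz dependence. The symmetries follow by substitution into \eqref{eq:x}--\eqref{eq:quad}.

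\subsection{Proof for Proposition \ref{p:form}}\label{a:form}

By the definition of $\G$,
\begin{align}
W^\perp=\{(\zeta_1,\zeta_2):\zeta_2=r_i\times\zeta_1\text{ for all }i\}.\label{eq:Wperp}
\end{align}
Also, $\zeta\cdot B(p)=J^{-1}\Pi\cdot(\zeta_1\times\Pi+\zeta_2\times P)$.

Suppose that $\zeta_2\ne0$. Then $r_1$ is nonzero and normal to $\zeta_2$. For $s\in\R$, the force $sr_1-\zeta_2$ at $r_1$ gives the element of $W$ with $\Pi=\zeta_2\times r_1\neq0$ and $P=sr_1-\zeta_2$. Since $\zeta_2\times P=s\Pi$, the value of $\zeta\cdot B(p)$ is affine in $s$ with slope $\Pi\cdot J^{-1}\Pi>0$. It takes both signs.

Suppose that $\zeta_2=0$. Then every $r_i$ is parallel to $\zeta_1\ne0$. By \eqref{eq:C}, $d=1$, $\kappa_1\ne\kappa_2$, and $\zeta_1$ is a multiple of $a$. As $p$ ranges over $W$, the component $\Pi$ ranges over $a^\perp$. In a suitably oriented orthonormal eigenbasis of the restricted form,
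\[
a\cdot(\Pi\times J^{-1}\Pi)=(\kappa_2-\kappa_1)\Pi_1\Pi_2,
\]
which takes both signs.

\subsection{Proof for Proposition \ref{p:payload}}\label{a:payload}

\subsubsection{Reduced Equations}
A bar denotes a value along $\bar\gamma$. Use coordinates $\eta=(\eta_R,\eta_x)\in\R^6$ defined by $R_0=\bar R_0\exp\hat\eta_R$ and $x=\bar x+\eta_x$. Split $p=\sigma+h$ with $\sigma\in W$ and $h\in W^\perp$, and let $\pi_\perp$ be the orthogonal projection onto $W^\perp$. The kinematics and \eqref{eq:p} give
\begin{align}
\dot\eta&=A(t,\eta)+D(t,\eta)(\sigma+h),\nonumber\\
\dot h&=\pi_\perp\big(B(\sigma+h)+\Gamma(t,\eta)\big),\label{eq:red}
\end{align}
with smooth coefficients and invertible $D$. We write this as $\dot\xi=\F(t,\xi,\sigma)$, where $\xi=(\eta,h)$. Any smooth $\sigma$ and a corresponding solution $\xi$ define a payload trajectory, since $\dot p-B(p)-\Gamma\in W$. Thus $\sigma$ may serve as the input.

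Let $\V=C_c^\infty((0,T);W)$. For small $v\in\V$, let $E(v)=\xi(T)-\bar\xi(T)$, where $\xi(0)=\bar\xi(0)$ and $\sigma=\bar\sigma+v$. Denote the first and second derivatives of $E$ at zero by $L$ and $H$. Let $\Phi$ be the transition matrix of $\F_\xi$ along $\bar\gamma$, and set $\xi_v(t)=\int_0^t\Phi(t,s)\F_\sigma v\,ds$. Then $Lv=\xi_v(T)$ and
\[
H(v,v')=\int_0^T\Phi(T,t)\,\F''[(\xi_v,v),(\xi_{v'},v')]\,dt .
\]
We have $\|\xi_v\|_\infty\le C\|v\|_{L^1}$, and the only term of $\F$ that is nonlinear in $\sigma$ is $\pi_\perp B$. With $B(\cdot,\cdot)$ the symmetric bilinear map of $B$, it follows that
\begin{align}
H(v,v')={}&2\int_0^T\Phi(T,t)\big(0,\pi_\perp B(v,v')\big)dt\nonumber\\
&+O(\|v\|_{L^1}\|v'\|_{L^1}).\label{eq:H}
\end{align}

\subsubsection{Directions Missed by the Linearization}
Let $N=(\im L)^\perp$, with orthogonal projection $\pi_N$. We claim that the vectors
\[
Y(t,w)=\pi_N\Phi(T,t)(0,\pi_\perp B(w)),\quad 0<t<T,\ w\in W,
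\]
generate $N$ as a convex cone. Otherwise some nonzero $\lambda\in N$ has $\lambda\cdot Y(t,w)\ge0$ for all $t$ and $w$. Set $(\lambda_\eta,\lambda_h)(t)=\Phi(T,t)^T\lambda$. Then $\lambda_h(t)\cdot B\ge0$ on $W$, and Proposition~\ref{p:form} gives $\lambda_h\equiv0$.

The adjoint equation for $\lambda_h$ now reads $\pi_\perp D^T\lambda_\eta=0$. The identity $\lambda\cdot Lv=0$ for all $v\in\V$ says that $D^T\lambda_\eta$ is normal to $W$. Hence $D^T\lambda_\eta=0$, so $\lambda_\eta=0$ and $\lambda=0$. This contradiction proves the claim.

\subsubsection{A Regular Zero of the Second Variation}
Fix a subspace $\V_1\subset\V$ that $L$ maps bijectively onto $\im L$. We construct a finite-dimensional space $\V_2\subset\ker L$ and $v^\circ\in\V_2$ such that
\begin{align}
\pi_NH(v^\circ,v^\circ)=0,\qquad \pi_NH(v^\circ,\V_2)=N.\label{eq:reg}
\end{align}
If $N=\{0\}$, take $\V_2=\{0\}$.

Otherwise, choose finitely many $Y_k=Y(s_k,w_k)$ whose convex hull contains a neighborhood of zero in $N$. This is an open condition, so the times $s_k$ may be taken distinct. The $Y_k$ span $N$, and $\sum_k\bar c_k^2Y_k=0$ for some numbers $\bar c_k$, none of which is zero. The map $c\mapsto\sum_kc_k^2Y_k$ therefore vanishes at $\bar c$ and has a surjective derivative there.

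Take $\beta\in C_c^\infty(-1,1)$ with $\int\beta^2=1$. For small $\delta>0$ define
\begin{align*}
\beta_k(t)&=\delta^{-1/2}\beta\big((t-s_k)/\delta\big)w_k,\\
v_k&=\beta_k-(L|_{\V_1})^{-1}L\beta_k\in\ker L .
\end{align*}
The $\beta_k$ have disjoint supports and $L^1$ norms of order $\delta^{1/2}$. In particular, $\|v_k-\beta_k\|_\infty=O(\delta^{1/2})$. By \eqref{eq:H}, as $\delta\to0$,
\[
\tfrac12\pi_NH\Big(\sum_kc_kv_k,\sum_kc_kv_k\Big)\to\sum_kc_k^2Y_k
\]
coefficientwise. A zero with surjective derivative persists under small changes of the coefficients. Fixing a small $\delta$ and taking $\V_2=\mathrm{span}\{v_k\}$ gives \eqref{eq:reg}.

\subsubsection{Joining the Two Motions}
Superscripts $0$ and $1$ refer to $\gamma^0_y$ and $\gamma^1_y$. Let $\chi$ be smooth, with $\chi=1$ near $t=0$ and $\chi=0$ near $t=T$. For $v\in\V_1\oplus\V_2$, solve \eqref{eq:red} with
\[
\xi(0)=\xi^0(0),\qquad\sigma=\chi\sigma^0+(1-\chi)\sigma^1+v .
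\]
Put $\phi^\chi=\chi\phi^0+(1-\chi)\phi^1$. With $\G^+$ the pseudoinverse of $\G$, choose the forces
\[
\phi=\phi^\chi+\G^+\big(\dot p-B(p)-\Gamma-\G\phi^\chi\big).
\]
This defines the smooth family $\gamma_{v,y}$. It agrees with $\gamma^0_y$ near $t=0$. By backward uniqueness, it agrees with $\gamma^1_y$ near $t=T$ whenever $E(v,y):=\xi(T)-\xi^1(T)$ vanishes. Note that $E(v,0)=E(v)$.

Since $\pi_NL=0$, Taylor's formula shows that
\[
\Theta(\epsilon,v,y)=\begin{bmatrix}\epsilon^{-1}(I-\pi_N)E(\epsilon v,\epsilon^2y)\\ \epsilon^{-2}\pi_NE(\epsilon v,\epsilon^2y)\end{bmatrix}
\]
extends smoothly to $\epsilon=0$, with
\[
\Theta(0,v,0)=\big(Lv,\;\tfrac12\pi_NH(v,v)\big).
\]
By \eqref{eq:reg}, $\Theta(0,v^\circ,0)=0$ and the derivative in $v$ is surjective there. The implicit function theorem gives $\delta_0>0$ and a smooth solution $\tilde v(\epsilon,y)$ of $\Theta=0$ for $|\epsilon|,\|y\|\le\delta_0$. For small $y\ne0$ set
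\[
\epsilon=\sqrt{\|y\|/\delta_0},\qquad v(y)=\epsilon\,\tilde v(\epsilon,y/\epsilon^2),
\]
and let $v(0)=0$. Then $v$ is continuous, $v(y)=O(\|y\|^{1/2})$, and $E(v(y),y)=0$. The value of $g$ played no role. This proves (i).

\subsubsection{The Case $d\ge2$}
For (ii) it suffices to show that $L$ is onto, since the implicit function theorem then applies directly to $E(v,y)=0$. As $\V$ is dense in $L^1$, it suffices in turn to show that the linearized payload model is controllable. Choose the payload frame so that $R_{0_d}=I$. The linearization is
\[
J\ddot\eta_R=w_1,\qquad m\ddot\eta_x=-mg\,\eta_R\times e_3+w_2,
\]
with $(w_1,w_2)\in W$. If it is not controllable, the adjoint equations
\[
J\ddot\lambda_1=-mg\,e_3\times\lambda_2,\qquad\ddot\lambda_2=0
\]
have a nonzero solution with $(\lambda_1,\lambda_2)(t)\in W^\perp$ for all $t$.

For $d\ge2$, \eqref{eq:Wperp} shows that an element of $W^\perp$ vanishes if its second component does. Applied to $(\ddot\lambda_1,\ddot\lambda_2)$, this gives $\ddot\lambda_1=0$, and hence $e_3\times\lambda_2=0$. The equilibrium wrench $(0,-mge_3)$ lies in $W$, so $e_3\cdot\lambda_2=0$ as well. Thus $\lambda_2=0$ and then $\lambda_1=0$, a contradiction.

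\subsubsection{Global Steering}
For (iii) we may assume $g=0$, because the change of frame in Proposition~\ref{p:model} only changes the target. Every pose at rest is then a motion with zero force. By (i), applied to force-free motions, any two states near a rest state can be joined in unit time. Mutual reachability of rest states is therefore an equivalence relation with open classes. Since $\SO\times\R^3$ is connected, there is only one class.

Let $(Q^0,p^0)$ and $(Q^1,p^1)$ be the given poses and momenta. For small $s>0$ we can steer
\[
(Q^0,sp^0)\to(Q^0,0)\to(Q^1,0)\to(Q^1,sp^1)
\]
in a time that does not depend on $s$. Take $s$ so small that this time is below $T/s$, and wait at rest to make it equal to $T/s$. The rescaled curve $(Q(t/s),p(t/s)/s)$, with forces $\phi(t/s)/s^2$, is the required motion on $[0,T]$.

\subsection{Proof for Proposition \ref{p:steer}}\label{a:steer}

\subsubsection{Local Steering}
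Let $y$ be local coordinates of $(z^0,z^1)$ centered at $(\bar z(0),\bar z(T))$. Consider the two motions with input $\bar u$ that pass through $z^0$ at time $0$ and through $z^1$ at time $T$, respectively. They are smooth in $(t,y)$, and taut for small $y$. Apply Proposition~\ref{p:payload}(i) to their payload parts, and apply \eqref{eq:rec} to $\gamma_{v,y}$. Set $f_i=\|F_{i0}\|$ and $b_i=-F_{i0}/f_i$.

At $(v,y)=0$ the recursion reproduces the given taut motion. By induction along each cable, for small $(v,y)$ all forces are nonzero and all quantities are smooth in $(t,v,y)$.

For unit vectors $b'\ne-b$, let $S(b,b')$ be the rotation of least angle that takes $b$ to $b'$. Every $R$ near $\bar R_i$ can be written as $S(\bar R_ie_3,Re_3)\bar R_i\exp(\psi\hat e_3)$ with a unique small $\psi$, which depends smoothly on $R$ and $t$. Let $\psi_i^0$ and $\psi_i^1$ be these angles for the two motions, and define
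\[
R_i=S(\bar R_ie_3,b_i)\bar R_i\exp\big((\chi\psi_i^0+(1-\chi)\psi_i^1)\hat e_3\big).
\]
Define $M_i$ by \eqref{eq:quad}. We obtain a taut motion whose input is smooth in $(t,v,y)$ and equals $\bar u$ at $(v,y)=0$.

For $v=v(y)$, this motion agrees with the first of the two motions near $t=0$ and with the second near $t=T$. Indeed, those motions are taut and so satisfy \eqref{eq:rec}. Part (i) now follows from the properties of $v(y)$ in Proposition~\ref{p:payload}(i) and (ii).

\subsubsection{Adding One Link}
Given indices $0\le j_i\le n_i$, the \emph{truncated system} consists of the payload, the masses at $x_{ij}$ with $j\ge j_i$, and the links between them. Its inputs are the free forces $F_{ij_i}\in\R^3$. Tautness refers to the retained links only. The proof of Proposition~\ref{p:model} applies to it unchanged. We prove the following by induction on the number of links.

\emph{Property (A).} For all states $z^0,z^1$ and every $T>0$, there are smooth motions on $[0,T]$ that start at $z^0$ and end arbitrarily close to $z^1$. They can be chosen taut if $z^0$ and $z^1$ are taut.

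With no links, (A) follows from Proposition~\ref{p:payload}(iii) by approximating the forces in $L^1$ by smooth ones.

Assume (A) for a truncated system, and add the next link and mass of cable $i$. Write $F=F_{ij_i}$, and let $(z^s,q^s,\dot q^s)$, $s=0,1$, be the given states of the enlarged system. Choose input values $U^s$ of the smaller system whose $i$-th force is $-\tau^sq^s$, with $\tau^s>0$.

In the taut case, take for $U^s$ the forces that act on the smaller system when the enlarged one is given an input that makes it taut. Then $U^s$ makes the smaller system taut at $z^s$, and hence at all nearby states.

Take a motion of the smaller system from (A) that ends close to $z^1$. In the taut case, take it taut and so close that $U^1$ gives positive tensions at its end point. We modify its input in three steps, keeping it smooth.

First, on intervals of length $\epsilon$ at the two ends, replace the input by a convex combination of itself and $U^s$, so that its end values become $U^0$ and $U^1$. The trajectory changes by $O(\epsilon)$. Since the tensions are affine in the input and continuous in the state, tautness is preserved for small $\epsilon$.

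Second, add to $F$ a uniformly small function that vanishes at both ends, so that the end values of $\dot F$ become $-\tau^s\dot q^s$.

Third, note that the zeros of $F$ form a compact subset of $(0,T)$. Let $\theta\in C_c^\infty((0,T);[0,1])$ equal one near this set. The curve $F([0,T])$ has measure zero in $\R^3$, so there are arbitrarily small vectors $w$ outside it. Replace $F$ by $F-\theta w$. This has no zero where $\theta=1$. For small $w$ it has no zero elsewhere, since $\|F\|$ is bounded below there.

The last two changes can be arbitrarily small in the uniform norm. They therefore preserve tautness and move the end point arbitrarily little. Now apply one step of \eqref{eq:rec}. The direction $q=-F/\|F\|$ satisfies
\[
\dot q=-(I-qq^T)\dot F/\|F\|,
\]
so $(q,\dot q)$ has exactly the end values $(q^s,\dot q^s)$. The new tension is $\|F\|>0$. This proves (A) for the enlarged system.

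\subsubsection{Adding the Attitudes}
Once all links are present, apply the same three modifications to all of the forces $F_{i0}$. Here $R_i^se_3$ and $R_i^s\hat\Omega_i^se_3$ take the place of $q^s$ and $\dot q^s$, and the thrust takes the place of the tension. We obtain $f_i=\|F_{i0}\|>0$ and a curve $b_i=-F_{i0}/f_i$ with the required end values and end velocities.

Solve $\dot{\tilde R}_i=(b_i\times\dot b_i)^\wedge\tilde R_i$ with $\tilde R_i(0)=R_i^0$, so that $\tilde R_ie_3=b_i$. Set $R_i=\tilde R_i\exp(\psi_i\hat e_3)$ with a cubic polynomial $\psi_i$. Choose the end values of $\psi_i$ to match $R_i^s$, and those of $\dot\psi_i$ to match $e_3\cdot\Omega_i^s$. The other two components of $\Omega_i$ are determined by $R_i$ and $\dot b_i$, so they match as well. Define $M_i$ by \eqref{eq:quad}. Thus (A) holds for the full model, with positive thrusts.

\subsubsection{Exact Steering}
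Fix a hanging equilibrium $z^*$, and let $\iota$ reverse all velocities. This map fixes $z^*$ and preserves tautness of states. By (A), steer $z^0$ close to $z^*$ in time $T/3$. Likewise steer $\iota z^1$ close to $z^*$, and reverse time. This gives a motion of duration $T/3$ from a state close to $z^*$ to $z^1$. Join the two motions by part (i) at $z^*$, in time $T/3$. The resulting input is admissible, and the motion is taut if $z^0$ and $z^1$ are.

The same first and last inputs serve for all pairs near $(z^0,z^1)$, by forward and backward continuous dependence, and the middle input remains close to $u^*$. A finite cover gives the uniform bound on compact sets. This proves (ii) and (iii).

\subsection{Proof for Proposition \ref{p:main}}\label{a:main}

\subsubsection{Uniform Bound on the Input}
On each interval $[t_k,t_{k+1}]$, shift time and translate space so that the desired motion starts at time zero with $x_0=0$. The resulting segments lie in one compact subset of $\Z$. By Proposition~\ref{p:steer}(ii), every $\mathcal U_k(z)$ is nonempty and
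\[
\alpha_0(r)=\sup\{V_k(z):k\ge0,\ \|z-z_d(t_k)\|\le r\}
\]
is finite. An input satisfying \eqref{eq:ctrl} exists by the definition of the infimum if $\tilde z_k\ne z_d(t_k)$. Otherwise $u_d$ is the only such input.

We show that $\alpha_0(r)\to0$ as $r\to0$. If not, there are $k_l$ and $z_l$ with $\|z_l-z_d(t_{k_l})\|\to0$ and with $V_{k_l}(z_l)$ bounded away from zero. By the Arzel\`a--Ascoli theorem, a subsequence of the corresponding segments converges uniformly to a smooth motion $(\bar z,\bar u)$. It is taut, because the thrusts and tensions of the desired motion have a positive lower bound.

Proposition~\ref{p:steer}(i), applied to this limit, gives inputs in $\mathcal U_{k_l}(z_l)$ that converge uniformly to $\bar u$. The segments of $u_d$ also converge to $\bar u$. Hence $V_{k_l}(z_l)\to0$ along the subsequence, a contradiction.

\subsubsection{Convergence and Stability}
Call the motion from $\tilde z_k$ under the chosen input the \emph{plan}. If $\|\tilde z_k-z_d(t_k)\|\le r$, its input is within $\alpha_0(r)+r$ of $u_d$. By Proposition~\ref{p:model}, the sum of its state and input errors is at most
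\[
\alpha(r)=C(r)(\alpha_0(r)+r),
\]
where $C$ is nondecreasing and independent of $k$.

With exact measurements the system follows the plan. Thus $z(T)=z_d(T)$, and $u=u_d$ from then on. Tautness for small $e(0)$ follows from the uniform continuity of the tensions on compact sets. This proves (i). At a hanging equilibrium, Proposition~\ref{p:steer}(i) gives $\alpha_0(r)=O(\sqrt r)$, and $\alpha_0(r)=O(r)$ if $d\ge2$. This proves (iii).

\subsubsection{Robustness}
Suppose that $e(t_k)\le r$ and $\nu\le1$. After translation, the plan and its input stay in compact sets that depend on $r$ but not on $k$. Apply Gronwall's inequality in the unit neighborhood of the plan. It gives $C_r'$ such that the true state stays within $C_r'\nu$ of the plan on $[t_k,t_{k+1}]$, provided that $C_r'\nu<1$.

Choose $\nu_r\le1$ with $C_r'\nu_r<\min\{1,r\}$. Then $e(t_{k+1})\le C_r'\nu\le r$, and by induction $e(t_k)\le C_r'\nu$ for all $k\ge1$. Every later plan starts within $(C_r'+1)\nu$ of $z_d$. This gives (ii) with $C_r=C_r'+1$.

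\subsubsection{Necessity}
Exponential or finite-time convergence to an equilibrium makes $\Pi$ integrable on $[0,\infty)$. If $d=0$, then \eqref{eq:Om} shows that $\|\Pi\|$ is constant. This excludes all initial states with $\Pi\neq0$.

If $d=1$, every cable moment is normal to $a$. Thus $\Pi_a=a\cdot\Pi$ satisfies
\begin{align}
\dot\Pi_a=a\cdot(\Pi\times J^{-1}\Pi)\label{eq:Pia}
\end{align}
for every input. Suppose that $\kappa_1=\kappa_2$, and write $\Pi=\Pi_aa+\Pi_\perp$. The projection of $J^{-1}\Pi_\perp$ onto $a^\perp$ is $\kappa_1\Pi_\perp$, so
\[
\dot\Pi_a=\Pi_a\;a\cdot(\Pi\times J^{-1}a).
\]
If $\Pi$ is integrable and $\Pi_a(0)\ne0$, then $\Pi_a$ tends to a nonzero limit, which contradicts integrability. In both cases the excluded set is open and dense.

\subsection{Proof for Proposition \ref{p:bounded}}\label{a:bounded}

We use the following facts from~\cite[Chs.~5 and 8]{AgrSac04}. An analytic control system that can be steered between any two states is bracket generating, that is, its Lie algebra spans every tangent space. For a bracket generating family of vector fields, with piecewise constant controls:

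(F1) the closures of the reachable sets do not change if we add the negative of a member whose recurrent points are dense;

(F2) they do not change if we add nonnegative linear combinations of members;

(F3) a dense reachable set is the whole manifold.

\subsubsection{Internal Dynamics}
The \emph{internal state} is $z$ without $(x_0,\dot x_0)$. By Proposition~\ref{p:model}, it obeys a closed system with vector fields $X_u$ that are affine in $u$. This system is bracket generating by Proposition~\ref{p:steer}(ii). So is the subfamily given by \eqref{eq:U}, because that set of inputs has nonempty interior.

For $u=0$, the mass center of the whole system decouples. The field $X_0$ is the geodesic flow of the kinetic energy relative to that center, on the compact manifold $\SO^{n+1}\times(\Sph^2)^{\sum_in_i}$. It preserves the Liouville measure and the compact sublevel sets of the energy. By Poincar\'e's theorem its recurrent points are dense, so we may add $-X_0$ by (F1).

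Let $u$ be any input value with all $f_i\ge0$. For large $k\geq1$, the value $u/k$ satisfies \eqref{eq:U}, and
\[
X_u=kX_{u/k}+(k-1)(-X_0).
\]
We may therefore add $X_u$ by (F2). The reachable sets of the enlarged family are dense, by Proposition~\ref{p:steer}(ii) and approximation of inputs in $L^1$. The same then holds for the original family. By (F3), every internal state can be steered exactly to that of $z^*$ under \eqref{eq:U}.

\subsubsection{Position and Velocity}
Let $z[y,v]$ be the state with the internal state of $z^*$, with $x_0=x_{0_d}+y$, and with $\dot x_0=v$. The input $u^*$ is interior to \eqref{eq:U}. By Proposition~\ref{p:steer}(i), there is $\delta>0$ such that $z[0,0]$ can be steered to $z[y',v']$ in unit time under \eqref{eq:U} whenever $\|y'\|,\|v'\|\le\delta$. Adding $y+vt$ to the position shows that the same input steers
\[
z[y,v]\to z[y+v+y',\;v+v'] .
\]
Finitely many such steps bring $v$ to zero, and finitely many more bring $y$ to zero. Thus every state can be steered to $z^*$. By time reversal, $z^*$ can be steered to every state.

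For the feedback, fix a neighborhood of $z^*$ in which the inputs of Proposition~\ref{p:steer}(i), with target $z^*$, satisfy \eqref{eq:U}. If the sampled state lies there, apply that input. Otherwise apply any input that steers it to $z^*$ under \eqref{eq:U}. Sample again when the input ends. The state reaches $z^*$ after one step and stays there. The bound in Proposition~\ref{p:steer}(i), with Proposition~\ref{p:model}, gives Lyapunov stability. This proves (i).

\subsubsection{Thrust Threshold}
Let $s_i=\bar f_i-g\sum_{j=0}^{n_i-1}m_{ij}>0$. If $\sum_i\bar f_i>M_Tg$, then $\sum_is_i>mg$. The shares $\mu_i=s_i/\sum_ks_k$ give $f_i^*<\bar f_i$ in \eqref{eq:fstar}, and (i) applies.

If $\sum_i\bar f_i\le M_Tg$, the total downward momentum has derivative $M_Tg-\sum_if_i\,e_3\cdot R_ie_3\ge0$. States with a smaller downward momentum cannot be reached.

\subsection{Proof for Proposition \ref{p:cont}}\label{a:cont}

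\subsubsection{Linearization}
Let $d\ge2$. Proposition~\ref{p:steer}(i) gives inputs, smooth in $z^1$, that steer $z^*$ to every nearby $z^1$ and equal $u^*$ for $z^1=z^*$. Differentiating in $z^1$ shows that the linearized full model reaches every tangent vector. The corresponding variations of $F_{i0}$ do the same for the simplified model. Pole placement in local coordinates gives the feedback.

For $d\le1$, equation \eqref{eq:Pia} holds, with any unit vector $a$ if $d=0$. Its right side is quadratic, so $\Pi_a$ is constant in both linearized models. This proves (i).

\subsubsection{Obstructions for $d\le1$}
If a continuous time-invariant feedback asymptotically stabilizes an equilibrium, then the closed-loop vector field, written in local coordinates, takes every sufficiently small value~\cite{Bro83}, \cite[Ch.~11]{Cor07}. Use coordinates that include $\eta_R$ and $\Pi_a$. If $\dot\eta_R=0$, then $\Pi=0$, and \eqref{eq:Pia} gives $\dot\Pi_a=0$. The necessary condition therefore fails.

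Next, start from the state that differs from $z^*$ only in $\Omega_0=\epsilon J^{-1}a$, with $\epsilon>0$. By \eqref{eq:Pia}, every motion from there that converges to $z^*$ satisfies
\[
\epsilon\le\|J\|\int_0^\infty\|\Omega_0\|^2dt .
\]
The exponential estimate in (ii) would make the right side $O(\epsilon^2)$, which is impossible for small $\epsilon$. If $z(T)=z^*$, the same inequality holds with upper limit $T$. It gives $\max_t\|\Omega_0\|\ge\sqrt{\epsilon/(\|J\|T)}$, while the initial error is of order $\epsilon$. This proves (ii).

\subsubsection{Periodic Feedback}
We use the following theorem of Coron~\cite{Cor95}, \cite[Ch.~11]{Cor07}. Consider a smooth system of dimension at least four that satisfies the strong accessibility rank condition at an equilibrium $(z^*,u^*)$. Suppose that, for every $T>0$, all nearby states are steered to $z^*$ in time $T$ by inputs that depend continuously in $L^1$ on the state and tend uniformly to $u^*$ as the state tends to $z^*$. Then, for every $T>0$, a feedback as in (iii) exists.

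Here $\dim\Z\ge22$, and Proposition~\ref{p:steer}(i) provides the inputs. The system is analytic, so it is bracket generating by Proposition~\ref{p:steer}(ii). Since the vector field for $u=u^*$ vanishes at $z^*$, this is the strong accessibility rank condition at that point. The theorem gives (iii).

\end{document}
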